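# Closing the Parsimony Gap of Deep Latent Variable Models: Sharp Width Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a deep latent variable model is bounded by that of a nonparametric mixture. The difference, called the parsimony gap, vanishes when the decoder has unlimited capacity. We determine how much capacity is needed in the standard model, which has a Gaussian prior and one hidden layer of tanh units. For $n$ observations in dimension $p$, with $\log^2 n\ll p\le e^{o(n)}$, the answer is $(1/2+o(1))n$ hidden units for Bernoulli outputs and $(1+o(1))n$ for Gaussian outputs. These widths suffice for every data set, with a one-dimensional code. Below them, the gap is at least of order $np/\log(np)$, whatever the weights and the dimension of the code. This lower bound holds with high probability for uniform binary data and for any dequantised data set. Counting parameters would only suggest a width of order $\sqrt{np}$. To go beyond it, we show that the code of any decoder can be replaced by a short string of random bits, at a small cost in exact likelihood.

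## 1 Introduction

A mixture model describes a data set by listing its components one at a time. Deep latent variable models (DLVMs; Kingma and Welling, 2014; Rezende et al., 2014) generate their components by passing noise through a neural network, and may therefore be much more economical. Mattei and Frellsen (2018) measured the price of this economy by the *parsimony gap*: the log-likelihood of the best mixture minus that of the DLVM. Their Theorem 3 states that universal approximators make the gap arbitrarily small, but gives no network size. This paper finds the size required for the decoder that they take as their main example.

### 1.1 Decoders with one hidden layer

Let $X=(x_1,\dots,x_n)^T$ be an $n\times p$ data matrix, with $n\ge2$. We consider the model

$$z\sim\mathcal N(0,I_d),\qquad p_\theta(x)=\mathbb E_z\,\Phi(x\mid\eta_\theta(z)),\qquad \ell(\theta)=\sum_{i=1}^n\log p_\theta(x_i).$$

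The parameter $\eta_\theta(z)$ of the output density $\Phi$ is built from a network with $h\ge1$ hidden units,

$$f_\theta(z)=V\tanh(Wz+a)+b,\qquad W\in\mathbb R^{h\times d},\quad V\in\mathbb R^{p\times h}.\tag{1}$$

The weights are unrestricted real numbers. We study two output families.

- **Bernoulli outputs.** Given $z$, the coordinates of $x\in\{0,1\}^p$ are independent, with logits $f_\theta(z)$. We set $\Phi_{\max}=1$.
- **Gaussian outputs.** Given $z$, we have $x\sim\mathcal N(f_\theta(z),\Sigma(z))$. We allow $\Sigma$ to be any measurable function whose values are diagonal matrices with diagonal entries at least $\xi>0$, and regard it as part of $\theta$. The floor $\xi$ is the constraint with which Mattei and Frellsen (2018) keep the likelihood bounded. We set $\Phi_{\max}=(2\pi\xi)^{-p/2}$.

In both cases $\Phi\le\Phi_{\max}$.

### 1.2 The parsimony gap at finite capacity

Let $\ell(\hat G)$ be the largest log-likelihood of any mixture of output densities (Lindsay, 1983). It bounds every $\ell(\theta)$ from above. Placing one component on each observation shows that

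$$\ell(\hat G)\ge n\log\Phi_{\max}-n\log n.\tag{2}$$

Our object of study is the smallest parsimony gap at a given width, when the dimension of the code is free:

$$\operatorname{gap}_h(X)=\ell(\hat G)-\sup_{d\ge1}\,\sup_\theta\,\ell(\theta).$$

Very flexible decoders are known to memorise their training set (Dai et al., 2017; Rezende and Viola, 2018). Network sizes that suffice to approximate a distribution were given by Lu and Lu (2020) and Yang et al. (2022). The lower bounds that we know of count either affine pieces, for low-dimensional codes (Bailey and Telgarsky, 2018), or parameters (Yang et al., 2022).

These arguments say little when $d$ is free. The law of $Wz$ alone has $h(h+1)/2$ parameters, so counting them cannot exclude a width of order $\sqrt{np}$. Arguments based on the rank of $V$ stop at $h=p$. In supervised learning, a large input dimension really does reduce the width: $\lceil n/d\rceil$ threshold units fit any binary labels on $n$ points of $\mathbb R^d$ in general position (Baum, 1988).

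**Contributions.** The question behind this work is: *can a larger code make up for a narrow decoder?*

- We show that *the parsimony gap closes at width $n/2$ for Bernoulli outputs and at width $n$ for Gaussian outputs*, up to factors $1+o(1)$. When $p=n^{o(1)}$, this is nearly the square of what parameter counting can give.
- We show that, on uniform binary data, a decoder of width $o(n/\log(np))$ *does no better than the uniform distribution*, to first order.
- We prove a *dimension reduction theorem for the exact likelihood*, valid for every measurable decoder. It explains why most of the weights of a large first layer are of no use.

## 2 How many hidden units does it take to close the parsimony gap?

For each output family, we give a construction that works for all data sets, followed by a matching lower bound.

### 2.1 On the width needed with Bernoulli outputs

With Bernoulli outputs, the best mixture is the empirical distribution. The next theorem says that a hidden unit is worth two of its components.

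**Theorem 1.** *Consider Bernoulli outputs.*

*(a) For every $X\in\{0,1\}^{n\times p}$, we have $\operatorname{gap}_h(X)=0$ as soon as $h\ge n/2+\sqrt{2n\log(2p)}$. A code of dimension one is enough.*

*(b) There is a universal constant $c>0$ with the following property. Let $\varepsilon\in(0,1/2)$, and assume that $h+2\le(1/2-\varepsilon)n$ and $c\varepsilon^3p\ge\log^2(np)$. If $X$ is uniform on $\{0,1\}^{n\times p}$, then with probability at least $1-e^{-\varepsilon^2np/8}$,*

$$\operatorname{gap}_h(X)\ge\frac{c\,\varepsilon^3\,np}{\log(np)}.$$

*Proof.* See Appendix A. Part (a) adapts the sign-rank construction of Alon et al. (1985): the observations are placed along a line so that each coordinate changes value at most about $n/2$ times. For part (b), the results of Section 3 show that the first layer carries little information. The last layer then consists of $p$ perceptrons, each limited to two labels per weight, as in Cover (1965). ∎

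The gap in part (b) is within a logarithmic factor of the largest possible one, since zero weights already give $\ell(\theta)=-np\log2$. For slightly narrower decoders, zero weights are asymptotically optimal.

**Proposition 1.** *Let $n\to\infty$, with $p\ge\log(2n)$ and $h=o(n/\log(np))$. If $X$ is uniform on $\{0,1\}^{n\times p}$, then, in probability,*

$$\frac1{np}\,\sup_{d\ge1}\,\sup_\theta\,\ell(\theta)\longrightarrow-\log2 .$$

*Proof.* See Appendix B. After shortening the code, we bound the sum of the maximised likelihood over all data sets, as is done in universal coding (Shtarkov, 1987). ∎

For instance, take $p\approx\log^3n$ and $d=h\approx n^{0.9}$. The decoder has about $n^{1.8}$ real weights, and the data consist of about $n\log^3n$ bits. Yet maximum likelihood captures only a vanishing fraction of these bits.

### 2.2 On the width needed with Gaussian outputs

Before a density is fitted to integer-valued data, it is common to *dequantise* them by adding uniform noise. This noise is enough for our lower bound, whatever the underlying data.

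**Theorem 2.** *Consider Gaussian outputs with floor $\xi>0$.*

*(a) For every $X\in\mathbb R^{n\times p}$, we have $\operatorname{gap}_h(X)=0$ as soon as $h\ge n-1$. A code of dimension one and the constant covariance $\xi I_p$ are enough.*

*(b) For each $\varepsilon\in(0,1)$, there is $c=c(\varepsilon,\xi)>0$ with the following property. Assume that $h+2\le(1-\varepsilon)n$ and $cp\ge\log^2(np)$. Let $X$ be obtained from any fixed matrix $X^0$ by adding independent uniform variables on $[0,1]$ to its entries. Then, with probability at least $1-e^{-np/4}$,*

$$\operatorname{gap}_h(X)\ge\frac{c\,np}{\log(np)}.$$

*Proof.* See Appendix C. Part (a) is the usual staircase construction, applied to Lindsay's (1983) finite mixture. Part (b) follows the plan of Theorem 1 after quantising the decoded means. ∎

Suppose that $p/\log^2n\to\infty$ and $\log p=o(n)$, with $\xi$ fixed. For the random data of Theorems 1 and 2, the least width that closes the gap is then, with high probability,

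$$\big(\tfrac12+o(1)\big)\,n\quad\text{(Bernoulli)},\qquad\qquad(1+o(1))\,n\quad\text{(Gaussian)}.$$

The thresholds do not move if we tolerate a gap of $o(p/\log(np))$ per observation. Below them, the sandwich that Mattei and Frellsen (2018) form from $\ell(\hat G)$ and a variational lower bound is wide for every encoder.

**Does the prior matter?** It does. Take $d=n$, and let the prior be uniform on the union of the balls of radius $1/(2\sqrt n)$ centred at the canonical basis vectors. This prior does not depend on the data. For binary data, let $h=p$, $a=b=0$ and $V=\lambda I_p$, and let the $i$-th column of $W$ be $2x_i-\mathbf 1$. On the $i$-th ball, the signs of $Wz$ are $2x_i-\mathbf 1$, so $p_\theta$ tends to the empirical distribution as $\lambda\to\infty$. A network of width $p$ can thus represent all the observations. What it cannot do, for random data, is give each of them enough Gaussian mass.

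**Do the activation and the depth matter?** We prove all our lower bounds for ReLU units as well. They do not extend to deeper networks. With two ReLU layers of width $O(\sqrt{np}+p)$, the law of the network output can approach any distribution on $n$ points (Yang et al., 2022, Lemma 3.2), which is enough to close the gap.

## 3 Shortening the code while keeping the exact likelihood

### 3.1 Random binary codes

In this subsection, $\eta_\theta$ may be any measurable map, and $\Phi$ any output family bounded by $\Phi_{\max}$. Let $Q_k=\{-k^{-1/2},k^{-1/2}\}^k$. Given $U\in\mathbb R^{d\times k}$, define

$$p_{\theta,U}(x)=2^{-k}\sum_{u\in Q_k}\Phi(x\mid\eta_\theta(Uu)).$$

This is a DLVM whose code consists of $k$ fair bits. For the decoder (1), the substitution only replaces $W$ by the $h\times k$ matrix $WU$.

**Theorem 3 (Dimension reduction for the likelihood).** *Let $B\ge1$ and $\delta\in(0,1]$. Assume that $p_\theta(x_i)\ge e^{-B}\Phi_{\max}$ for all $i\le n$, and that*

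$$k\ge20\left(\frac B\delta+\frac{\log(2n)}{\delta^2}\right).$$

*If $U$ has independent standard Gaussian entries, then with probability at least $1/2$,*

$$\log p_{\theta,U}(x_i)\ge\log p_\theta(x_i)-2\delta B\qquad\text{for all }i\le n.$$

*Proof.* See Appendix D. We reveal $U$ as a Brownian motion and follow a power of the conditional likelihood of each code. As long as the average of these powers is not too small, many nearly orthogonal codes contribute to it. Its upward drift then outweighs its fluctuations. ∎

The number of bits depends neither on $d$ nor on the regularity of the decoder. Its linear dependence on $B$ cannot be improved. Indeed, a half-space of Gaussian mass $e^{-B}$ lies at a distance of order $\sqrt B$ from the origin, while the points $Uu$ only reach a distance of order $\sqrt k$ in a given direction.

The substitution $z=Uu$, with $u$ a unit vector, is due to Ghazi et al. (2018), who used it to preserve correlations of low-degree polynomials up to additive errors. Klartag and Regev (2011) showed that a random subspace of dimension $d/2$ preserves, within ten percent, the measure of a spherical set of mass $e^{-cd^{1/3}}$. Theorem 3 is one-sided and coarser than their result, but it reaches masses as small as $e^{-ck}$. The use of powers of Brownian martingales goes back to Neveu's (1976) proof of hypercontractivity.

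**Corollary 1.** *Let $\varepsilon\in(0,1/2]$, $B\ge\log(2n)$ and $k=\lceil40B\rceil$. Assume that $\ell(\theta)\ge n\log\Phi_{\max}-\varepsilon nB$. Then there are a set $S$ of $\lceil(1-\varepsilon)n\rceil$ indices, a matrix $U\in\mathbb R^{d\times k}$ and codes $u_i\in Q_k$ such that*

$$\Phi(x_i\mid\eta_\theta(Uu_i))\ge e^{-3B}\Phi_{\max}\qquad\text{for all }i\in S.\tag{3}$$

*Proof.* The numbers $\log(\Phi_{\max}/p_\theta(x_i))$ are nonnegative and sum to at most $\varepsilon nB$, so at most $\varepsilon n$ of them exceed $B$. Choose $S$ among the other indices and apply Theorem 3 with $\delta=1$. This gives $U$ such that $p_{\theta,U}(x_i)\ge e^{-3B}\Phi_{\max}$ on $S$. For each $i\in S$, some term of the average $p_{\theta,U}(x_i)$ is at least this large. ∎

### 3.2 Counting decoders with short codes

Once the code is short, we can count what the decoder is able to output. To get sharp thresholds, the count must not lose even a constant factor per weight of the last layer. We write $\binom N{\le r}=\sum_{j\le r}\binom Nj$.

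**Lemma 1.** *Fix $u_1,\dots,u_N\in Q_k$, not necessarily distinct, and $T\in\mathbb R^{N\times p}$. Let $r=h+2$ and $m=h(k+1)$. As $f$ ranges over the networks (1) with $k$ inputs and $h$ hidden units, the matrix $\big(\operatorname{sign}(f(u_i)_l-T_{il})\big)_{i,l}$ takes at most*

$$\binom N{\le r}^{p}\,\big(22N^2p\,(2rm+N)\big)^{m+1}\tag{4}$$

*values in $\{-1,1\}^{N\times p}$. The same holds with ReLU units.*

*Proof.* See Appendix E. Each column is encoded by a set of at most $r$ rows without their labels, in the spirit of the compression schemes of Ben-David and Litman (1998). Warren's (1968) theorem then accounts for the first layer. ∎

We will use the following consequence. Let $h\le n$, $\log(2n)\le B\le p$, $k=\lceil40B\rceil$, and $N\le Mn$ for some integer $M\ge1$. Then $k\le41B$ and $m+1\le43nB$. In Corollary 1, there are at most $2^n2^{kn}$ choices for $S$ and the codes. Hence, for a universal constant $C_0\ge1$,

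$$2^n\,2^{kn}\,\big(22N^2p\,(2rm+N)\big)^{m+1}\le\exp\big(C_0\,nB\log(Mnp)\big).\tag{5}$$

## 4 Conclusion

For the standard decoder, the large capacity limit of Mattei and Frellsen (2018) is reached at width $n/2$ with Bernoulli outputs and at width $n$ with Gaussian outputs. On the random data considered here, a code of any dimension saves only $o(n)$ hidden units over a scalar one. The reason is that a model which spends $B$ nats per observation effectively uses only $O(B)$ latent dimensions.

Our constants are not meant for practical sample sizes, and some questions remain open. We do not know whether the gap is of order $np$, without the logarithmic loss, all the way up to the thresholds. Nor have we determined the exact thresholds for ReLU units, or for data of dimension $O(\log^2n)$.

## Appendix A. Proof of Theorem 1

**Part (a).** Order the observations according to independent uniform keys. A column with $j$ ones changes value $2j(n-j)/n\le n/2$ times on average. Modifying one key removes one entry from the sequence and reinserts it, which alters the number of changes by at most $2$. By McDiarmid's inequality, this number exceeds $n/2+t$ with probability at most $e^{-t^2/(2n)}$. Take $t=\sqrt{2n\log(2p)}$. A union bound gives an order in which every column changes value at most $h$ times, and we relabel the observations accordingly.

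Let $c_1<\dots<c_{n-1}$ cut the real line into $n$ intervals of Gaussian mass $1/n$, and set $y=e^{2z}$. For each $l\le p$, let

$$R_l(y)=\pm\frac{\prod_{i:\,x_{il}\ne x_{i+1,l}}(y-e^{2c_i})}{\prod_{j=1}^h(y+j)}.$$

With the right choice of the leading sign, $R_l$ has sign $2x_{il}-1$ inside the $i$-th interval, for every $i$. Its numerator has degree at most $h$. By partial fractions, $R_l$ is therefore a linear combination of a constant and the $h$ functions

$$\tanh\big(z-\tfrac12\log j\big)=1-\frac{2j}{y+j},\qquad j=1,\dots,h.$$

So $z\mapsto\lambda\,(R_l(e^{2z}))_{l\le p}$ is a network of the form (1). As $\lambda\to\infty$, dominated convergence shows that $p_\theta$ tends to the empirical distribution. The latter maximises the likelihood among all distributions on $\{0,1\}^p$, so $\operatorname{gap}_h(X)=0$.

**Part (b).** Set

$$C_1=C_0+5,\qquad c=\frac1{16C_1},\qquad B=\frac{\varepsilon^2p}{8C_1\log(np)},\qquad n'=\lceil(1-\varepsilon)n\rceil .$$

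The assumption on $p$ gives $\varepsilon B\ge2\log(np)$. In particular $\log(2n)\le B\le p$.

Suppose that $\ell(\theta)\ge-\varepsilon nB$ for some $d$ and $\theta$, and take $S$, $U$ and $(u_i)$ from Corollary 1. Let $i\in S$. Each coordinate $l$ with $(2x_{il}-1)f_\theta(Uu_i)_l\le0$ contributes a factor at most $1/2$ to the left side of (3). There are thus at most $3B/\log2\le5B$ such coordinates.

Perturb $b$ slightly, so that none of the logits $f_\theta(Uu_i)_l$ vanishes and the nonzero ones keep their signs. We obtain one of the sign matrices counted in Lemma 1, with $N=n'$ and $T=0$. Its row $i$ differs from $2x_i-\mathbf 1$ in at most $5B$ places. Given that row, this leaves at most $(p+1)^{5B}\le(np)^{5B}$ possibilities for $x_i$.

The resulting list of possibilities for $(S,(x_i)_{i\in S})$ depends on neither $d$ nor $\theta$. For a fixed $S$, each value of $(x_i)_{i\in S}$ has probability $2^{-n'p}$. By (4) and (5) with $M=1$, the data match an item of the list with probability at most

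$$\left(2^{-n'}\binom{n'}{\le h+2}\right)^{p}\exp\big(C_1nB\log(np)\big).$$

We have $h+2\le(\frac12-\varepsilon)n\le(\frac12-\frac\varepsilon2)n'$. Hoeffding's inequality bounds the term in parentheses by $e^{-\varepsilon^2n'/2}\le e^{-\varepsilon^2n/4}$. The second factor equals $e^{\varepsilon^2np/8}$. Hence, with probability at least $1-e^{-\varepsilon^2np/8}$, we have $\ell(\theta)<-\varepsilon nB$ for all $d$ and $\theta$. On this event, (2) gives

$$\operatorname{gap}_h(X)\ge n(\varepsilon B-\log n)\ge\frac{\varepsilon nB}2=\frac{c\,\varepsilon^3np}{\log(np)}.\qquad∎$$

## Appendix B. Proof of Proposition 1

Zero weights give $\ell(\theta)=-np\log2$, so only the upper bound needs a proof. Fix $\delta\in(0,1]$. We may assume that $p\ge3$ and $h\le n$.

Consider the output family $\tilde\Phi=(\Phi+2^{-p})/2$. It satisfies $e^{-p}\le\tilde\Phi\le1$ and $\Phi\le2\tilde\Phi$. Apply Theorem 3 to it, with $B=p$ and $k=\lceil40p/\delta^2\rceil$. For all $d$ and $\theta$, we obtain

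$$e^{\ell(\theta)}\le2^ne^{2\delta np}L(X),\qquad L(X)=\sup_f\prod_{i=1}^n\Big(2^{-k}\sum_{u\in Q_k}\tilde\Phi(x_i\mid f(u))\Big).\tag{6}$$

Here $f$ ranges over the networks with $k$ inputs and $h$ hidden units, and the output densities are indexed by their logits.

Expanding the product in (6) gives an average, over the codes $u_1,\dots,u_n$ and the subsets $J\subset\{1,\dots,n\}$, of $2^{-p(n-|J|)}\prod_{i\in J}\Phi(x_i\mid f(u_i))$. Therefore

$$\sum_XL(X)\le\max_{u_1,\dots,u_n,\,J}\ \sum_{(x_i)_{i\in J}}\ \sup_f\prod_{i\in J}\Phi(x_i\mid f(u_i)).\tag{7}$$

Let $T$ have independent standard logistic entries. The last product is the probability that $\operatorname{sign}(f(u_i)_l-T_{il})=2x_{il}-1$ for all $i\in J$ and $l\le p$. Its supremum over $f$ is at most the probability that some $f$ realises these signs. So the inner sum in (7) is at most the expected number of realisable sign matrices.

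By Lemma 1 and the bound $\binom n{\le r}\le(n+1)^r$, this number is at most some $K$ with

$$\log K=O_\delta\big(hp\log(np)\big)=o(np).$$

Thus $\mathbb E\,L(X)\le2^{-np}K$. By Markov's inequality and (6), with probability at least $1-e^{-n}$,

$$\sup_d\,\sup_\theta\,\ell(\theta)\le-np\log2+2\delta np+n(1+\log2)+\log K.$$

Since $p\to\infty$ and $\delta$ is arbitrary, the result follows. ∎

## Appendix C. Proof of Theorem 2

**Part (a).** A Gaussian distribution with covariance $\Sigma\succeq\xi I_p$ is a location mixture of Gaussians with covariance $\xi I_p$. It is therefore enough to consider such location mixtures, for which we recall Lindsay's (1983) argument.

The set

$$\Gamma=\big\{(\mathcal N(x_i\mid\mu,\xi I_p))_{i\le n}:\mu\in\mathbb R^p\big\}\cup\{0\}$$

is compact, and its convex hull contains the likelihood vector of every location mixture. The increasing function $y\mapsto\sum_i\log y_i$ attains its maximum over this hull at a boundary point. By Carathéodory's theorem in a supporting hyperplane, that point is a convex combination of $K\le n$ points of $\Gamma$ with positive weights. None of them is $0$, since removing it and renormalising would increase the likelihood. So $\ell(\hat G)$ is attained by a mixture with means $\mu_1,\dots,\mu_K$ and weights $\pi_1,\dots,\pi_K$.

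Let $c_1<\dots<c_{K-1}$ cut the line into intervals of Gaussian masses $\pi_1,\dots,\pi_K$. Take $\Sigma=\xi I_p$ and

$$f_\theta(z)=\mu_1+\sum_{j=1}^{K-1}(\mu_{j+1}-\mu_j)\,\frac{1+\tanh(\lambda(z-c_j))}2.$$

This network has at most $n-1$ hidden units. By dominated convergence, $\ell(\theta)\to\ell(\hat G)$ as $\lambda\to\infty$.

**Part (b).** Set

$$M=\lceil45^{4/\varepsilon}\rceil,\qquad\kappa=\log\Big(1+\frac1{M^2\xi}\Big),\qquad n'=\lceil(1-\varepsilon/2)n\rceil,\qquad B=\frac{c_1p}{\log(np)}.$$

Since $np\ge2$, we can choose $c_1=c_1(\varepsilon,\xi)>0$ so small that

$$B\le p,\qquad\frac{6B}\kappa\le\frac{\varepsilon p}4,\qquad C_0B\log(Mnp)\le\frac p4.$$

Let $c=\varepsilon c_1/4$. The assumption on $p$ gives $\varepsilon B/2\ge2\log(np)$, so that $B\ge\log(2n)$.

Suppose that $\ell(\theta)\ge n\log\Phi_{\max}-\varepsilon nB/2$ for some $d$ and $\theta$, and apply Corollary 1 with $\varepsilon/2$ in place of $\varepsilon$. For $i\in S$, let $\rho_{il}=x_{il}-f_\theta(Uu_i)_l$, and let $s_{il}\ge\xi$ be the corresponding variance. Inequality (3) and the bound $t\ge\log(1+t)$ give

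$$6B\ge\sum_{l=1}^p\Big(\log\frac{s_{il}}\xi+\frac{\rho_{il}^2}{s_{il}}\Big)\ge\sum_{l=1}^p\log\frac{s_{il}+\rho_{il}^2}\xi\ge\sum_{l=1}^p\log\Big(1+\frac{\rho_{il}^2}\xi\Big).$$

Hence $|\rho_{il}|<1/M$ for all $(i,l)$ outside a set $E\subset S\times\{1,\dots,p\}$ of size at most $6Bn'/\kappa\le\varepsilon n'p/4$.

We now quantise the means. The thresholds $X^0_{il}+j/M$, for $1\le j<M$, cut the line into $M$ intervals. Perturb $b$ slightly, so that no mean equals a threshold and the strict inequalities $|\rho_{il}|<1/M$ are preserved. Apply Lemma 1 with each code repeated $M-1$ times, once per threshold, so that $N=n'(M-1)$. The sign matrix determines the interval that contains each mean.

Fix $S$, the codes, the sign matrix and $E$. For each $(i,l)\notin E$, the entry $x_{il}$ must lie within $1/M$ of a prescribed interval. Since $x_{il}$ is uniform on $[X^0_{il},X^0_{il}+1]$, this has probability at most $3/M$, even if the interval is unbounded. By independence, all these conditions hold with probability at most $(3/M)^{(1-\varepsilon/4)n'p}$.

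There are at most $2^{n'p}$ choices for $E$. Moreover $r=h+2\le(1-\varepsilon/2)n'$, so

$$\binom N{\le r}\le M^r\Big(1+\frac1M\Big)^N\le M^{(1-\varepsilon/2)n'}e^{n'}.$$

By (4), (5) and a union bound, such a $\theta$ can exist only on an event of probability at most

$$\big(6e\,M^{-\varepsilon/4}\big)^{n'p}\exp\big(C_0nB\log(Mnp)\big)\le e^{-n'p}\,e^{np/4}\le e^{-np/4}.$$

We used $6e^2<45$ and $n'\ge n/2$. Outside this event, (2) gives

$$\operatorname{gap}_h(X)\ge n\Big(\frac{\varepsilon B}2-\log n\Big)\ge\frac{\varepsilon nB}4=\frac{c\,np}{\log(np)}.\qquad∎$$

## Appendix D. Proof of Theorem 3

Let $\sigma$ be the uniform distribution on $Q_k$. Let $g:\mathbb R^d\to[0,1]$ be measurable, with standard Gaussian mean $\bar g\ge e^{-B}$. We will prove that, if $s>0$ and $k\ge20(1+s)B/\delta$, then

$$\mathbb P\Big(\mathbb E_{u\sim\sigma}\,g(Uu)<\bar g\,e^{-2\delta B}\Big)\le e^{-s\delta B}.\tag{8}$$

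The theorem follows by taking $s=\log(2n)/(\delta B)$ and a union bound over the $n$ functions $g_i(z)=\Phi(x_i\mid\eta_\theta(z))/\Phi_{\max}$.

**A second moment bound on the cube.** Let $\nu$ be a probability distribution on $Q_k$ with $\nu\le e^{3B}\sigma$, and let $w\in\mathbb R^k$ be a unit vector. Hoeffding's inequality gives $\sigma(k\langle w,u\rangle^2\ge y)\le2e^{-y/2}$. Consequently,

$$\mathbb E_\nu\langle w,u\rangle^2\le\frac1k\int_0^\infty\min\big(1,2e^{3B-y/2}\big)\,dy=\frac{6B+2\log2+2}k\le\frac{10B}k.$$

Let $v:Q_k\to\mathbb R^d$ be any map. For each coordinate $j$, the Cauchy–Schwarz inequality gives

$$\big\|\mathbb E_\nu[v_j(u)\,u]\big\|^2=\sup_{\|w\|=1}\big(\mathbb E_\nu[v_j(u)\langle w,u\rangle]\big)^2\le\frac{10B}k\,\mathbb E_\nu\,v_j(u)^2.$$

Summing over $j$, we obtain a bound on the Frobenius norm:

$$\big\|\mathbb E_\nu[v(u)u^T]\big\|_F^2\le\frac{10B}k\,\mathbb E_\nu\|v(u)\|^2.\tag{9}$$

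**Revealing the matrix gradually.** Let $(U_t)_{0\le t\le1}$ be a $d\times k$ matrix of independent standard Brownian motions, and let $U=U_1$. Since every $u\in Q_k$ is a unit vector, $U_tu$ is a standard Brownian motion in $\mathbb R^d$.

For $t<1$, let $G(t,z)=\mathbb E\,g(z+\sqrt{1-t}\,\zeta)$, where $\zeta\sim\mathcal N(0,I_d)$. This function is smooth, takes values in $(0,1]$, and satisfies $\partial_tG+\frac12\Delta G=0$. Set

$$N_t(u)=G(t,U_tu),\qquad v_t(u)=\nabla\log G(t,U_tu).$$

Then $N_t(u)$ is the conditional expectation of $g(U_1u)$ given the path up to time $t$. By Lévy's upward theorem, $N_t(u)\to g(U_1u)$ almost surely as $t\to1$. By Itô's formula,

$$dN_t(u)=N_t(u)\,\langle v_t(u)u^T,dU_t\rangle .$$

Let $q=1+\delta$, and define

$$Y_t=\mathbb E_\sigma N_t(u)^q,\qquad\nu_t(u)=\frac{N_t(u)^q\,\sigma(u)}{Y_t},\qquad A_t=\mathbb E_{\nu_t}[v_t(u)u^T],\qquad\alpha_t=\mathbb E_{\nu_t}\|v_t(u)\|^2.$$

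Two more applications of Itô's formula give

$$\frac{dY_t}{Y_t}=q\langle A_t,dU_t\rangle+\frac{q(q-1)}2\,\alpha_t\,dt$$

and

$$\frac{d(Y_t^{-s})}{Y_t^{-s}}=-sq\langle A_t,dU_t\rangle+\frac{sq}2\Big((1+s)\,q\,\|A_t\|_F^2-\delta\alpha_t\Big)dt.\tag{10}$$

**A supermartingale.** We have $Y_0=\bar g^{\,q}$. Let $y_*=\bar g^{\,q}e^{-\delta B}$, which is at least $e^{-3B}$. Let $\tau$ be the first time $t<1$ at which $Y_t=y_*$, with $\tau=1$ if there is none.

For $t<\tau$, the inequalities $N_t\le1$ and $Y_t>y_*$ imply $\nu_t\le e^{3B}\sigma$. By (9) and $q\le2$,

$$(1+s)\,q\,\|A_t\|_F^2\le\frac{20(1+s)B}k\,\alpha_t\le\delta\alpha_t.$$

The drift in (10) is therefore nonpositive up to $\tau$. So $Y_{t\wedge\tau}^{-s}$ is a bounded local supermartingale on $[0,1)$, hence a supermartingale. It follows that $\mathbb P(\tau\le t)\,y_*^{-s}\le Y_0^{-s}$ for all $t<1$, and thus $\mathbb P(\tau<1)\le e^{-s\delta B}$.

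On the event $\tau=1$, we have almost surely

$$\mathbb E_\sigma\,g(Uu)\ge\mathbb E_\sigma\,g(Uu)^q=\lim_{t\to1}Y_t\ge\bar g^{\,1+\delta}e^{-\delta B}\ge\bar g\,e^{-2\delta B}.$$

This proves (8). ∎

## Appendix E. Proof of Lemma 1

We rely on the following result.

**Theorem (Warren, 1968, Theorem 3).** *Consider $K\ge\mu$ real polynomials in $\mu$ variables, of degree at most $D\ge1$. The vector of their signs takes at most $(4eDK/\mu)^\mu$ values in $\{-1,1\}^K$.*

In particular, the number of values is at most $(11DK)^\mu$. This weaker bound also holds trivially when $K<\mu$.

**Polynomial features.** Let $H_{ij}$ be the output of hidden unit $j$ on the code $u_i$.

For tanh units, write the input of unit $j$ as $\beta_{j0}+\sum_{\iota=1}^k\beta_{j\iota}\mathbf 1\{u_{i\iota}>0\}$, and introduce the $m$ variables $\omega_{j\iota}=e^{2\beta_{j\iota}}$. Then $H_{ij}=(E_{ij}-1)/(E_{ij}+1)$, where $E_{ij}$ is a monomial in $\omega$ of degree at most $k+1$. Let $D_i=\prod_j(E_{ij}+1)>0$.

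For ReLU units, first fix the set of codes on which each unit is active. By Sauer's lemma for half-spaces, there are at most $(N+1)^{k+1}$ choices per unit, hence at most $(2N)^m$ in all. Each $H_{ij}$ is then zero or linear in $\omega=(W,a)\in\mathbb R^m$. Let $D_i=1$.

In both cases, let $F^{(l)}(\omega)$ be the $N\times r$ matrix whose $i$-th row is

$$D_i\,(H_{i1},\dots,H_{ih},1,T_{il}).$$

Its entries are polynomials in $\omega$ of degree at most $m$. Column $l$ of the sign matrix is the sign of $F^{(l)}(\omega)v$, where $v=(V_{l1},\dots,V_{lh},b_l,-1)^T$.

**A family of test polynomials.** Fix $l$, and write $F=F^{(l)}$. For $I\subset\{1,\dots,N\}$ with $|I|\le r$, let $F_I$ be the submatrix with rows in $I$, and let $\Gamma_I=F_IF_I^T$. Introduce one more variable $t$, and set

$$\gamma_I=\operatorname{adj}(\Gamma_I)\,(t^j)_{j\in I},\qquad P^{(l)}_{I,i}(\omega,t)=\begin{cases}(\gamma_I)_i&\text{if }i\in I,\\[2pt] F_iF_I^T\gamma_I-\det(\Gamma_I)\,t^i&\text{if }i\notin I.\end{cases}$$

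For $I=\emptyset$, this means $P^{(l)}_{I,i}=-t^i$. All these polynomials have degree at most $2rm+N$.

Now fix a network whose sign matrix has no zero entry, and hence a value of $\omega$. If $\det\Gamma_I>0$ and $i\notin I$, then $P^{(l)}_{I,i}(\omega,\cdot)$ is a nonzero polynomial, because its coefficient of $t^i$ is $-\det\Gamma_I$. Choose a real number $t$ that is a root of none of these finitely many polynomials, for any $l$.

**Encoding one column.** Let $y\in\{-1,1\}^N$ be column $l$ of the sign matrix. The polyhedron

$$\{v\in\mathbb R^r:\ y_i(F_iv-t^i)\ge0\text{ for all }i\le N\}$$

is nonempty: some $v$ satisfies $y_iF_iv>0$ for all $i$, and its large multiples lie in the polyhedron. Let $v^*$ be the point of least norm.

The optimality conditions put $v^*$ in the cone generated by the vectors $y_iF_i^T$ of the active constraints. By the conic form of Carathéodory's theorem, there is a set $I$ of linearly independent rows, possibly empty, such that

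$$v^*=\sum_{i\in I}\lambda_iy_iF_i^T,\qquad\text{with }\lambda_i>0\text{ and }F_iv^*=t^i\text{ for all }i\in I.$$

It follows that $|I|\le r$, that $\det\Gamma_I>0$, and that $(\lambda_iy_i)_{i\in I}=\gamma_I/\det\Gamma_I$. We distinguish two cases.

- If $i\in I$, then $P^{(l)}_{I,i}(\omega,t)=\det(\Gamma_I)\,\lambda_iy_i$, which has sign $y_i$.
- If $i\notin I$, then $P^{(l)}_{I,i}(\omega,t)=\det(\Gamma_I)\,(F_iv^*-t^i)$. This is nonzero by the choice of $t$, so it also has sign $y_i$.

**Counting.** We have shown that every sign matrix is of the form

$$\big(\operatorname{sign}P^{(l)}_{I_l,i}(\omega,t)\big)_{i\le N,\ l\le p}$$

for some sets $I_1,\dots,I_p$ of size at most $r$ and some $(\omega,t)\in\mathbb R^{m+1}$. There are $\binom N{\le r}^p$ choices for the sets. For each choice, Warren's theorem allows at most $\big(11Np(2rm+N)\big)^{m+1}$ matrices. Multiplying by $(2N)^m$ for the ReLU activation patterns gives at most (4). ∎
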